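# Regularization for a system of monotone operator equations that need not have a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Browder–Tikhonov method of Buong and Thuy is known to converge for inverse-strongly monotone equations with a common solution. We remove this consistency assumption. We treat monotone hemicontinuous operators, with perturbed operators and right-hand sides, in a reflexive E-S space that is strictly convex together with its dual. The conflict between the equations is measured by concave moduli, which exist for every inverse-strongly monotone system having a lexicographic solution. For weights of decreasing order, we find a necessary and sufficient condition for strong convergence on the class of all lexicographically solvable systems with given moduli. No error bound is assumed. Under a variational source condition, growth restrictions on the moduli and power-type uniform monotonicity of the duality mapping, we obtain rates in the noise level whose worst-case order no method can improve. For power moduli with a common unknown exponent, an a posteriori rule attains the same rates.

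*Mathematics Subject Classification:* 47J06, 47H05, 65J20.

*Keywords:* inconsistent system, lexicographic solution, Browder–Tikhonov regularization, order optimality.

## 1. Introduction

Throughout, $X\neq\{0\}$ is a real reflexive Banach space, and both $X$ and $X^*$ are strictly convex. We assume the E-S property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Given monotone hemicontinuous operators $A_j:X\to X^*$ and elements $f_j\in X^*$, we study the system

$$A_j(x)=f_j,\qquad j=1,\dots,N. \tag{1.1}$$

The solution set of the $j$th equation is $S_j$, and $S=\bigcap_jS_j$. The available data are monotone hemicontinuous operators $A_j^h:X\to X^*$ and elements $f_j^\delta$ with

$$\|A_j^h(x)-A_j(x)\|\le hg(\|x\|),\qquad \|f_j^\delta-f_j\|\le\delta, \tag{1.2}$$

where $g\ge0$ is bounded on bounded sets.

Problem (1.1) is ill-posed in general. Following Buong [3], Thuy [12] regularized it by

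$$\sum_{j=1}^N\alpha^{\lambda_j}\big(A_j^h(x)-f_j^\delta\big)+\alpha U^s(x-x_*)=0,\qquad 0=\lambda_1<\dots<\lambda_N<1, \tag{1.3}$$

where $x_*\in X$ is fixed and $U^s$ is the generalized duality mapping. The main result of that paper, [12, Theorem 2.1], assumes that $S\ne\emptyset$, that the $A_j$ are inverse-strongly monotone and that (1.6) below holds. It states that the solutions of (1.3) converge to the point of $S$ nearest to $x_*$ as $\alpha\to0$ and $(h+\delta)/\alpha\to0$. Common solutions of equations with potential operators are treated in [3, 4].

Consistency can be destroyed by an arbitrarily small change of the data, so it is natural to ask what (1.3) computes without it. Put $C_0=X$ and

$$C_j=\{y\in C_{j-1}:\ \langle A_j(y)-f_j,x-y\rangle\ge0\ \ \forall x\in C_{j-1}\}. \tag{1.4}$$

Then $C_1=S_1$. By Minty's lemma, replacing $A_j(y)$ by $A_j(x)$ in (1.4) gives the same set, so each $C_j$ is closed and convex. The points of $C_N$ are the *lexicographic solutions*. If $C_N\neq\emptyset$, its point nearest to $x_*$ is denoted by $x^0$. In the setting of [12] one has $C_N=S$.

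The use of weighted sums for such hierarchies is not new. Popov [9, 10] applied it to finite-dimensional lexicographic variational inequalities. Cabot [5] studied hierarchical convex minimization and controlled the vanishing parameters through a perturbed optimal value; see also [2]. Our condition on the weights is in the same spirit. Shafiei, Kungurtsev and Marecek [11] treat multilevel problems in $\mathbb R^n$, using error bounds when there is no common minimizer. Recent two-level results can be found in [6]. Error bounds fail for ill-posed equations such as the one in Section 3. For a single ill-posed equation in a Hilbert space, Hofmann, Kaltenbacher and Resmerita [7] introduced a variational source condition, which is the model for our conditions (2.2) and (2.8).

We prove three groups of results.

- Theorems 2.1 and 2.2 determine exactly which ordered weights give convergence for all lexicographically solvable systems with prescribed moduli. Theorem 2.1 of [12] follows by taking all moduli equal to zero.
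- Theorems 2.3 and 2.4 give matching upper and lower bounds for the worst-case error, under (1.6), a source condition and growth restrictions on the moduli. Theorem 2.5 gives an a posteriori rule for power moduli.
- Proposition 2.1 shows that no method converges for all lexicographically solvable systems, so some a priori restriction is unavoidable.

To our knowledge, neither the exact condition on the weights nor the optimal dependence on the noise level was known for inconsistent ill-posed systems.

Two standard notions will be used (see [1]).

**Definition 1.1.** An operator $A:X\to X^*$ is *inverse-strongly monotone* if, for some $m>0$,

$$\langle A(x)-A(y),x-y\rangle\ge m\|A(x)-A(y)\|^2\qquad\forall x,y\in X. \tag{1.5}$$

**Definition 1.2.** For $s\ge2$, the *generalized duality mapping* $U^s$ is the Gâteaux derivative of $\|x\|^s/s$.

This mapping is strictly monotone and hemicontinuous, with $\langle U^s(x),x\rangle=\|x\|^s$ and $\|U^s(x)\|=\|x\|^{s-1}$. Only for the rates do we assume that, for some $m_U>0$,

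$$\langle U^s(x)-U^s(y),x-y\rangle\ge m_U\|x-y\|^s\qquad\forall x,y\in X. \tag{1.6}$$

## 2. Main result

We divide (1.3) by $\alpha$ and allow general positive weights $w_j=w_j(\alpha)$:

$$\sum_{j=1}^Nw_j\big(A_j^h(x)-f_j^\delta\big)+U^s(x-x_*)=0,\qquad w_1=1/\alpha. \tag{2.1}$$

Put $w_{N+1}=1$. The weights are *ordered* if $w_{j+1}/w_j\to0$ as $\alpha\to0$ for $1\le j\le N$. Equation (1.3) has the ordered weights $w_j=\alpha^{\lambda_j-1}$.

Write $a^\pm=\max\{\pm a,0\}$ and

$$B_j=A_j-f_j\ \ (j\le N),\qquad B_{N+1}=U^s(\cdot-x_*),\qquad D_j(x,y)=\langle B_j(x),x-y\rangle .$$

Monotonicity gives $D_j(x,y)\ge\langle B_j(y),x-y\rangle$. In particular, $D_1(x,y)\ge0$ for $y\in C_1$.

A *modulus* is a continuous, concave, nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$. The zero function is allowed. A modulus is subadditive and satisfies

$$\min\{c,1\}\psi(t)\le\psi(ct)\le(1+c)\psi(t)\qquad(c,t\ge0).$$

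**Definition 2.1.** Let $\psi_{jk}$, $1\le j<k\le N$, be moduli. The system has *type* $(\psi_{jk})$ if, for each $k\in\{2,\dots,N\}$ and each $y\in C_k$, there are $L,r>0$ such that

$$D_k^-(x,y)\le L\sum_{j<k}\psi_{jk}\big(D_j^+(x,y)\big)\qquad\text{whenever }\|x-y\|\le r. \tag{2.2}$$

Since the sets $C_k$ are nested, the same $L,r$ can be used at $y\in C_k$ for all levels up to $k$. For such $y$ we also have $D_k^-(x,y)\le\|B_k(y)\|\operatorname{dist}(x,C_{k-1})$. Hence an error bound for this distance, with the right-hand side of (2.2), implies (2.2). Section 3 shows that the converse fails.

**Lemma 2.1.** *Equation (2.1) has a unique solution $x_\alpha^\tau$, where $\tau=(h,\delta)$. If $y\in X$, $0<t\le1$ and $z=y+t(x_\alpha^\tau-y)$, then*

$$\sum_{j=1}^{N+1}w_jD_j(z,y)\le\sum_{j=1}^Nw_jD_j(z,y)+tD_{N+1}(x_\alpha^\tau,y)\le\big(hg(\|z\|)+\delta\big)\|z-y\|\sum_{j=1}^Nw_j. \tag{2.3}$$

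*Proof.* As a function of $x-x_*$, the left side of (2.1) is strictly monotone, hemicontinuous and coercive. The Browder–Minty theorem (see [1]) gives a unique zero.

Every monotone $T$ satisfies $\langle T(z),z-y\rangle\le t\langle T(x_\alpha^\tau),x_\alpha^\tau-y\rangle$. The choice $T=B_{N+1}$ gives the first inequality. The choice $T=\sum_{j\le N}w_j(A_j^h-f_j^\delta)$, together with (2.1) and (1.2), gives the second. □

**Lemma 2.2.** *Let $d_1\ge0$ and $d_2,\dots,d_k\in\mathbb R$ satisfy $d_l^-\le L\sum_{j<l}\psi_{jl}(d_j^+)$ for $2\le l\le k$, where the $\psi_{jl}$ are moduli. Suppose that $\sigma>0$ and*

$$\Lambda:=L\sum_{j<l\le k}w_l\,\psi_{jl}(\sigma/w_j)\le\sigma/2. \tag{2.4}$$

*Then $\sum_{j\le k}w_jd_j\ge\frac12\sum_{j\le k}w_jd_j^+-\Lambda$.*

*Proof.* Let $P=\sum_jw_jd_j^+$. Since $d_j^+\le P/w_j$, we have $\psi_{jl}(d_j^+)\le(1+P/\sigma)\psi_{jl}(\sigma/w_j)$. Therefore $\sum_lw_ld_l^-\le\Lambda(1+P/\sigma)\le\Lambda+P/2$. □

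The next lemma shows that every lexicographically solvable inverse-strongly monotone system has a type.

**Lemma 2.3.** *Let all $A_j$ be inverse-strongly monotone.*

*(i) If $S\ne\emptyset$, then $C_k=S_1\cap\dots\cap S_k$ for all $k\geq 1$, and the system has type $\psi_{jk}\equiv0$.*

*(ii) If $C_N\neq\emptyset$, $x_n\rightharpoonup x$ and $D_j^+(x_n,x^0)\to0$ for all $j\le k$, where $k\le N$, then $x\in C_k$.*

*(iii) If $C_N\ne\emptyset$, there is a modulus $\psi$, with $\psi^2$ concave and $\min\{t,1\}\le\psi(t)\le1$, such that the system has type $\psi_{jk}=\psi$. Moreover, for some $L$,*

$$\langle B_{N+1}(x^0),x^0-x\rangle\le L\sum_{j\le N}\psi\big(D_j^+(x,x^0)\big)\qquad\text{whenever }\|x-x^0\|\le1.$$

*Proof.* (i) Let $z\in S$ and assume the formula for $C_{k-1}$, so that $z\in C_{k-1}$. If $y\in C_k$, then

$$\langle B_k(y)-B_k(z),y-z\rangle=\langle B_k(y),y-z\rangle\le0,$$

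and (1.5) gives $B_k(y)=0$. The inclusion $C_{k-1}\cap S_k\subset C_k$ is clear. Finally, $B_k(y)=0$ implies $D_k(x,y)\ge0$.

(ii) Let $m$ be a common constant in (1.5). Put $b_j=B_j(x^0)$ for $j\le N+1$, and

$$E_j(x)=\langle b_j,x-x^0\rangle+m\|A_j(x)-A_j(x^0)\|^2\qquad(j\le N).$$

For $y\in C_j$, both $\langle B_j(y),x^0-y\rangle$ and $\langle b_j,y-x^0\rangle$ are nonnegative, and their sum is at most $-m\|B_j(y)-b_j\|^2$. So both vanish and $B_j(y)=b_j$. By (1.5),

$$D_j(x,y)\ge E_j(x)\ge\langle b_j,x-x^0\rangle\qquad(x\in X,\ y\in C_j). \tag{2.5}$$

We prove (ii) under the weaker assumption $E_j^+(x_n)\to0$ for $j\le k$. Suppose that $x\in C_{j-1}$ with $j\le k$. Then $\langle b_j,x-x^0\rangle\ge0$. The assumption forces $\langle b_j,x-x^0\rangle=0$ and $A_j(x_n)\to A_j(x^0)$. Consequently

$$m\|A_j(x_n)-A_j(x)\|^2\le\langle A_j(x_n)-A_j(x),x_n-x\rangle\to0,$$

so $B_j(x)=b_j$. For $x'\in C_{j-1}$ we get $\langle B_j(x),x'-x\rangle=\langle b_j,x'-x^0\rangle\ge0$. Thus $x\in C_j$, and induction gives $x\in C_k$.

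(iii) For an integer $R\ge1$ let

$$\omega_R(t)=\max_{2\le k\le N+1}\ \sup\Big\{\langle b_k,x^0-x\rangle:\ \|x-x^0\|\le R,\ \sum_{j<k}E_j^+(x)\le t\Big\}.$$

This function is nondecreasing, and $0\le\omega_R\le Rb$ with $b=1+\max_k\|b_k\|$. We have $\langle b_k,x^0-x\rangle\le0$ on $C_{k-1}$; for $k=N+1$ this is the optimality condition for $x^0$. Weak compactness and the statement just proved therefore give $\omega_R(t)\to0$ as $t\to0$.

Let $\phi$ be the least concave majorant of

$$\max\Big\{\min\{t,1\},\ \sum_{R\ge1}\frac{\omega_R(t)}{2^RRb}\Big\}.$$

The displayed function is at most $1$ and tends to $0$ at $0$. For every $\varepsilon>0$ it thus has an affine majorant $\varepsilon+t/t_\varepsilon$. Hence $\phi$ is a modulus with $\phi\le1$.

Take $\psi=\sqrt\phi$. Then $\omega_R\le2^RRb\,\psi$. Both assertions follow from (2.5) and subadditivity, on choosing $R\ge\|y-x^0\|+1$. □

We can now state the convergence theorem.

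**Theorem 2.1.** *Let the weights be ordered and satisfy*

$$\lim_{\alpha\to0}w_k\,\psi_{jk}(1/w_j)=0,\qquad1\le j<k\le N. \tag{2.6}$$

*Assume (1.2), and let $\alpha\to0$ and $(h+\delta)/\alpha\to0$.*

*(i) Suppose that the system has type $(\psi_{jk})$. If $C_N\ne\emptyset$, then $x_\alpha^\tau\to x^0$ strongly. If $C_N=\emptyset$, then $\|x_\alpha^\tau\|\to\infty$.*

*(ii) If the $A_j$ are inverse-strongly monotone and $C_N\neq\emptyset$, then $x_\alpha^\tau\to x^0$ strongly as soon as (2.2) holds at the single point $y=x^0$ for $2\le k\le N$.*

*Proof.* Let $x_n$ be the solutions along a sequence of parameters as in the statement. Eventually $\sum_{j\le N}w_j\le N/\alpha$. So, for fixed $y$, the right side of (2.3) tends to $0$ uniformly for bounded $z$. By (2.6), Lemma 2.2 applies for large $n$ with $\sigma=1$ and $\Lambda\to0$.

*Step 1. In case (i), every weak cluster point belongs to $C_N$.* Pass to a subsequence with $x_n\rightharpoonup\hat x$, and suppose that $\hat x\in C_{k-1}$ with $k\le N$.

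Fix $y\in C_{k-1}$, and let $r$ be a radius for (2.2) at $y$ for the levels below $k$. Any $r$ will do if $k\le2$. Fix $t\in(0,1]$ so that $z_n=y+t(x_n-y)$ satisfies $\|z_n-y\|\le r$ for all $n$. Lemma 2.2 gives

$$\sum_{j<k}w_jD_j(z_n,y)\ge-o(1),$$

the sum being empty for $k=1$. For $j>k$ we have $D_j(z_n,y)\ge-r\|B_j(y)\|$. Dividing (2.3) by $w_k$, we obtain

$$t\langle B_k(y),x_n-y\rangle\le D_k(z_n,y)\le o(1)+r\sum_{j=k+1}^{N+1}\frac{w_j}{w_k}\|B_j(y)\|=o(1).$$

Thus $\langle B_k(y),y-\hat x\rangle\ge0$ for all $y\in C_{k-1}$, and Minty's lemma gives $\hat x\in C_k$. By induction, $\hat x\in C_N$. In particular, there is no bounded subsequence if $C_N=\emptyset$.

*Step 2. A bound for the norms in both cases.* Let $C_N\ne\emptyset$, and let $r$ be a radius for (2.2) at $x^0$. Apply Lemma 2.2 and the second inequality of (2.3) with $y=x^0$ and $t=r/(r+\|x_n-x^0\|)$. Together with the convexity of $\|\cdot\|^s$, this gives

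$$\frac1s\big(\|x_n-x_*\|^s-\|x^0-x_*\|^s\big)\le D_{N+1}(x_n,x^0)\le o(1)\big(r+\|x_n-x^0\|\big).$$

Hence $(x_n)$ is bounded and $\limsup\|x_n-x_*\|\le\|x^0-x_*\|$.

*Step 3. Identification of the limit.* Let a subsequence converge weakly to $\hat x$. Then $\|\hat x-x_*\|\le\|x^0-x_*\|$. In case (i), Step 1 gives $\hat x=x^0$.

In case (ii), fix $t\in(0,1]$ so that all $z_n=x^0+t(x_n-x^0)$ lie within distance $r$ of $x^0$. By (2.3) and Lemma 2.2,

$$\frac12\sum_{j\le N}w_jD_j^+(z_n,x^0)\le r\|B_{N+1}(x^0)\|+o(1).$$

Since $w_j\to\infty$ for $j\le N$, Lemma 2.3(ii) gives $x^0+t(\hat x-x^0)\in C_N$. This point is no farther from $x_*$ than $x^0$ is, so again $\hat x=x^0$.

Therefore $x_n\rightharpoonup x^0$ and $\|x_n-x_*\|\to\|x^0-x_*\|$. The E-S property gives $x_n\to x^0$. □

To prove that (2.6) is necessary, we use a standard property of infimal convolutions.

**Lemma 2.4.** *Let $Q\subset\mathbb R^n\times\mathbb R$ be nonempty, compact and convex, and let $\kappa\in C^1(\mathbb R^n)$ be convex. Then*

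$$\varphi(x)=\min_{(z,a)\in Q}\{a+\kappa(x-z)\}$$

*is convex and $C^1$. A point $(z,a)\in Q$ attains this minimum if and only if it maximizes $(z',a')\mapsto\langle\xi,z'\rangle-a'$ on $Q$, where $\xi=\nabla\kappa(x-z)$. In that case $\nabla\varphi(x)=\xi$. For $\kappa=|\cdot|^2/2$, the operator $\nabla\varphi$ satisfies (1.5) with $m=1$.*

*Proof.* Partial minimization preserves convexity, and the stated criterion is the first-order optimality condition. The smooth function $a+\kappa(\cdot-z)$ touches $\varphi$ from above at $x$, so $\partial\varphi(x)=\{\xi\}$. A convex function on $\mathbb R^n$ with singleton subdifferentials is $C^1$. In the quadratic case $x=z+\xi$, and two maximizers satisfy $\langle\xi-\xi',z-z'\rangle\ge0$. This gives (1.5). □

**Theorem 2.2.** *Let the weights be ordered, and suppose that (2.6) fails for a pair $j<k$. Then there is a system of the prescribed type in the Euclidean plane, with continuous monotone operators and $C_N\ne\emptyset$, whose regularized solutions for exact data do not converge to $x^0$. If $\liminf_{t\to0}\psi_{jk}(t)/\sqrt t>0$, the operators can be chosen inverse-strongly monotone.*

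*Proof.* Write $\psi=\psi_{jk}$. Along some sequence $\alpha_n\to0$ we have $w_k\psi(1/w_j)\ge c>0$. Since $w_j/w_k\to\infty$ and $\psi$ is concave, $\psi(t)/t\to\infty$ as $t\to0$.

We first choose a convex, strictly increasing $C^1$ function $\chi$ on $[0,\infty)$ such that $\chi(0)=\chi'(0)=0$ and $u\le C\psi(\chi(u))$ for small $u$. Under the additional assumption, take $\chi(u)=u^2/2$. In general, let $\phi$ be the inverse of $t\mapsto\psi(t)+t$. Then $\phi(v)/v$ is nondecreasing and tends to $0$ at $0$, and the function

$$\chi(u)=\int_0^u\frac{\phi(v)}v\,dv\ \ge\ \phi(u/2)$$

has the required properties.

Define $\varphi$ by Lemma 2.4 with $\kappa=\chi(|\cdot|)$ and

$$Q=\{(vp,\,v,\,vt):\ v,t\in[0,1],\ 0\le p\le\psi(t)\}\subset\mathbb R^2\times\mathbb R.$$

This set is the convex hull of the origin and a compact convex set. The function $\varphi$ is nonnegative and vanishes exactly on $I=\{0\}\times[0,1]$.

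Take $A_j=\nabla\varphi$, $f_k=(3/c,0)$ and $x_*=0$. Let all other operators and right-hand sides be zero. Then $C_i=\mathbb R^2$ for $i<j$, $C_i=I$ for $i\ge j$, and $x^0=0$.

We check the type. For $y\in I$ we have $D_j(x,y)\ge\varphi(x)\geq0$ and $D_k(x,y)=-3x_1/c$. The other $D_i$, $i\le N$, vanish. Let $(z,a)=(vp,v,vt)$ attain the minimum defining $\varphi(x)$. For $x$ near $y$,

$$z_1\le v\psi(t)\le\psi(a)\le\psi(\varphi(x)),\qquad|x-z|\le C\psi(\varphi(x)).$$

So $x_1\le(1+C)\psi(D_j(x,y))$, which proves (2.2).

Suppose that the regularized solutions $x^{(n)}$ corresponding to $\alpha_n$ tend to $0$. Then $\varphi(x^{(n)})\to0$, so the associated minimizers $(z^{(n)},a_n)$ satisfy $z^{(n)}\to0$. With $\xi_n=\nabla\varphi(x^{(n)})$, equation (2.1) reads

$$w_j\xi_n=(3w_k/c,0)-U^s(x^{(n)}).$$

At the point $(\psi(1/w_j),1,1/w_j)\in Q$, the linear function $w_j(\langle\xi_n,z\rangle-a)$ is therefore at least $2-o(1)$. Its maximum on $Q$ is positive for large $n$, and so is attained only where $v=1$. By Lemma 2.4, the second coordinate of $z^{(n)}$ equals $1$. This contradicts $z^{(n)}\to0$. □

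**Corollary 2.1.** *Let $\alpha\to0$ and $(h+\delta)/\alpha\to0$.*

*(i) For inverse-strongly monotone operators with $S\neq\emptyset$, all ordered weights give strong convergence to the point of $S$ nearest to $x_*$.*

*(ii) For every inverse-strongly monotone system with $C_N\ne\emptyset$, there are ordered weights, depending on the system, for which $x_\alpha^\tau\to x^0$.*

*(iii) Let $0<\theta_{jk}\le1$. Method (1.3) converges to $x^0$ for all systems of type $(t^{\theta_{jk}})$ with $C_N\ne\emptyset$ if and only if*

$$1-\lambda_k<\theta_{jk}(1-\lambda_j)\qquad\text{for all }1\le j<k\le N.$$

*Proof.* Part (i) follows from Lemma 2.3(i) and Theorem 2.1. For (ii), take $\psi$ from Lemma 2.3(iii) and put $w_{j+1}=\psi(1/w_j)^{-1/2}$ for $j<N$. Then $w_{j+1}\to\infty$, $w_{j+1}\le\sqrt{w_j}$ eventually, and $w_{j+1}\psi(1/w_j)\to0$. So the weights are ordered and satisfy (2.6). In (iii), the quantity in (2.6) equals $\alpha^{\theta_{jk}(1-\lambda_j)-(1-\lambda_k)}$, and Theorems 2.1 and 2.2 apply. □

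Part (i) contains [12, Theorem 2.1] and does not need (1.6).

We turn to the choice of parameters and to rates, and assume (1.6) for this purpose. Let $\psi_1,\dots,\psi_N$ be nonzero moduli such that, for some $q\in(0,1)$,

$$\psi_j(Kt)\le K^q\psi_j(t)\qquad(K\ge1,\ t\ge0). \tag{2.7}$$

Put $\psi_{jk}=\psi_{k-1}\circ\dots\circ\psi_j$ for $1\le j<k\le N+1$. Let $\mathcal M(L,r)$ be the class of systems with $C_N\ne\emptyset$ that satisfy (2.2) at $y=x^0$ for $2\le k\le N$, and also the source condition

$$\langle U^s(x^0-x_*),x^0-x\rangle\le\frac{m_U}2\|x-x^0\|^s+L\sum_{j\le N}\psi_{j,N+1}\big(D_j^+(x,x^0)\big) \tag{2.8}$$

for $\|x-x^0\|\le r$.

Every inverse-strongly monotone system with $C_N\ne\emptyset$ lies in such a class, with $q=1/2$. Indeed, take all $\psi_j$ equal to the modulus of Lemma 2.3(iii), whose iterates dominate it.

Let $\eta>0$ be a known bound for $hg(\|x\|)+\delta$ on the ball $\|x-x^0\|\le r$. For bounded $g$ one can take $\eta=h\sup g+\delta$. Define $\rho=\rho(\eta)>0$ and the weights by

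$$\rho^s=\psi_{1,N+1}(\eta\rho),\qquad t_1=\eta\rho,\qquad t_{j+1}=\psi_j(t_j),\qquad w_j=\rho^s/t_j. \tag{2.9}$$

As a function of $\rho$, the quotient $\psi_{1,N+1}(\eta\rho)/\rho^s$ decreases strictly from $\infty$ to $0$. So $\rho$ is well defined, and $\rho\to0$ as $\eta\to0$. By (2.7), $\psi_j(t)\ge\psi_j(1)t^q$ for $t\le1$. Hence $t_1\le\dots\le t_{N+1}=\rho^s$ for small $\eta$.

**Theorem 2.3.** *Assume (1.2), (1.6) and (2.7), and choose the weights by (2.9). Then*

$$\|x_\alpha^\tau-x^0\|=O(\rho(\eta))\qquad(\eta\to0),$$

*uniformly on $\mathcal M(L,r)$.*

*Proof.* Let $d=\min\{r,\|x_\alpha^\tau-x^0\|\}$, and let $z$ be the point of the segment $[x^0,x_\alpha^\tau]$ at distance $d$ from $x^0$. Put

$$d_j=D_j(z,x^0)\ \ (j\le N),\qquad d_{N+1}=D_{N+1}(z,x^0)-\frac{m_U}2d^s.$$

By (2.2), (1.6) and (2.8), these numbers satisfy the first hypothesis of Lemma 2.2 with $k=N+1$.

Take $\sigma=K\rho^s$ with $K\ge1$. By (2.7),

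$$w_l\psi_{jl}(\sigma/w_j)=w_l\psi_{jl}(Kt_j)\le K^qw_lt_l=K^q\rho^s.$$

There are at most $N^2$ pairs $j<l$, so (2.4) holds if $K^{1-q}\ge2LN^2$. Also $\eta\sum_{j\le N}w_j\le N\eta w_1=N\rho^{s-1}$. Lemma 2.2 and (2.3) now give

$$m_Ud^s\le K\rho^s+2N\rho^{s-1}d.$$

Considering the cases $d\le\rho$ and $d>\rho$, we obtain

$$d\le M_K\rho,\qquad M_K=\max\Big\{1,\Big(\frac{K+2N}{m_U}\Big)^{1/(s-1)}\Big\}. \tag{2.10}$$

Once $M_K\rho<r$, the number $d$ equals the error. □

For $\psi_j(t)=t^{\theta_j}$ with $0<\theta_j<1$, put $\Theta=\theta_1\cdots\theta_N$. Then (2.9) is exactly method (1.3), with

$$\lambda_j=\frac{1-\theta_1\cdots\theta_{j-1}}{1-\Theta},\qquad\alpha=\eta^{s(1-\Theta)/(s-\Theta)},\qquad\rho=\eta^{\Theta/(s-\Theta)}.$$

For $N=1$ and $s=2$ this is the Hölder rate of [7].

**Theorem 2.4.** *Assume (1.6) and (2.7), and suppose that $\psi_1(Kt)\le\sqrt K\,\psi_1(t)$ for $K\ge1$. There is $L_0=L_0(s,m_U)$ such that the following holds for $L\ge L_0$, $r>0$ and all small $\delta>0$. Every reconstruction method has worst-case error at least $\rho(\delta)/2$ on $\mathcal M(L,r)$. This remains true if the operators are required to be linear, to satisfy (1.5) with $m=1$, and to be known exactly.*

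*Proof.* Use (2.9) with $\eta=\delta$. Fix a unit vector $e$, and put $e^*=U^s(e)$ and $p(x)=\langle e^*,x-x_*\rangle/\rho$. Let $c_2,\dots,c_{N+1}$ alternate between $0$ and $3$, ending with $c_{N+1}=0$. For $c_1\in\{1,2\}$ consider the system

$$B_j(x)=t_j\rho^{-1}\big(p(x)-c_j\big)e^*,\qquad j\le N.$$

Its linear parts $A_jx=t_j\rho^{-2}\langle e^*,x\rangle e^*$ satisfy (1.5) with $m=1$, because $t_j\rho^{-2}\le\rho^{s-2}\le1$. We have $C_1=\dots=C_N=\{p=c_1\}$ and $x^0=x_*+c_1\rho e$.

The two systems differ only in $f_1$, by an element of norm $t_1/\rho=\delta$, and their solutions are at distance $\rho$. The same data are admissible for both, so any method errs by at least $\rho/2$ on one of them. It remains to show that both belong to $\mathcal M(L,r)$.

Put $v=p(x)-c_1$ and $\beta_j=c_1-c_j$. Then

$$D_j:=D_j(x,x^0)=t_jv(v+\beta_j)\qquad(j\le N).$$

Here $\beta_1=0$, while $\beta_2,\dots,\beta_{N+1}$ alternate in sign and have absolute values in $\{1,2\}$. If $v\beta_k<0$ and $2\le k\le N+1$, then

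$$\psi_{k-1}(D_{k-1}^+)\ge t_k\min\{|v|,1\}. \tag{2.11}$$

For $k=2$ this follows from $D_1=t_1v^2$ and the assumption on $\psi_1$. For $k\ge3$ it follows from $D_{k-1}\ge t_{k-1}|v|$ and concavity.

For $2\le k\le N$, the number $D_k^-$ vanishes unless $v\beta_k<0$, and

$$D_k^-\le t_k|v|(2-|v|)^+\le2t_k\min\{|v|,1\}.$$

Thus (2.2) holds with $L=2$.

The left side of (2.8) equals $-c_1^{s-1}\rho^sv$. It is positive only if $v\beta_{N+1}<0$. Put $V=\max\{1,(2^s/m_U)^{1/(s-1)}\}$. For $|v|\ge V$, the left side is at most $\frac{m_U}2(\rho|v|)^s\le\frac{m_U}2\|x-x^0\|^s$. For $|v|\le V$, it is at most $2^{s-1}Vt_{N+1}\min\{|v|,1\}$, and (2.11) applies. So $L_0=2^{s-1}V$ suffices. □

The choice (2.9) uses the moduli. For power moduli with a common exponent, this can be avoided by applying Lepskii's balancing principle [8] to the exponent. The principle was used for a single equation in [7].

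For $\vartheta\in(0,1)$, let $x[\vartheta]$ be the solution of (2.1) with the weights (2.9) computed from the moduli $t^\vartheta$. Put $\rho_\vartheta=\eta^{\vartheta^N/(s-\vartheta^N)}$. For small $\eta$ let

$$n=\lfloor\ln(1/\eta)\rfloor,\qquad G=\{i/n:\ i\in\mathbb N\}\cap[n^{-1/(2N)},1).$$

Let $\tilde\vartheta$ be the largest element of $G$ such that

$$\|x[\tilde\vartheta]-x[\vartheta]\|\le2M_1\rho_\vartheta\qquad\text{for all }\vartheta\in G\text{ with }\vartheta\le\tilde\vartheta.$$

Here $M_1$ is given by (2.10) and depends only on $N$, $s$ and $m_U$.

**Theorem 2.5.** *Assume (1.2) and (1.6). Let the system belong to $\mathcal M(L,r)$ with $\psi_j(t)=t^\theta$ for all $j$, where $\theta\in(0,1)$ and $L$ are unknown. Then*

$$\|x[\tilde\vartheta]-x^0\|=O\big(\eta^{\theta^N/(s-\theta^N)}\big).$$

*Proof.* Let $\vartheta\in G$ and $\vartheta\le\theta-C/n$, with $C>0$ to be fixed. We repeat the proof of Theorem 2.3 with the true moduli, the weights belonging to $\vartheta$, and $\sigma=\rho_\vartheta^s$. Now $t_j=t_1^{\vartheta^{j-1}}$ and $t_1\le\eta\le e^{-n}$. Hence

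$$w_l\psi_{jl}(\sigma/w_j)=\sigma\,t_1^{\vartheta^{j-1}(\theta^{l-j}-\vartheta^{l-j})}\le\sigma\exp\big(-n\vartheta^{N-1}(\theta-\vartheta)\big).$$

Separating the cases $\vartheta\ge\theta/2$ and $\vartheta<\theta/2$ gives

$$n\vartheta^{N-1}(\theta-\vartheta)\ge\min\{C(\theta/2)^{N-1},\ \theta\sqrt n/2\}.$$

For a suitable $C$ and all large $n$, this exceeds $\ln(2LN^2)$. So (2.4) holds with $K=1$. Moreover, $\rho_\vartheta\le e^{-\sqrt n/s}$ on $G$. By (2.10), for small $\eta$ we have $\|x[\vartheta]-x^0\|\le M_1\rho_\vartheta$ simultaneously for all these $\vartheta$.

Let $\vartheta_0$ be the largest of them. Since $\rho_\vartheta$ decreases in $\vartheta$, the point $\vartheta_0$ passes the test defining $\tilde\vartheta$. Thus $\tilde\vartheta\ge\vartheta_0$ and

$$\|x[\tilde\vartheta]-x^0\|\le3M_1\rho_{\vartheta_0}.$$

Finally, $\theta-\vartheta_0\le(C+1)/n$, and $\vartheta^N/(s-\vartheta^N)$ is Lipschitz on $[0,1]$. Therefore $\rho_{\vartheta_0}=O(\rho_\theta)$. □

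**Remark 2.1.** Our hypotheses follow from range conditions like those of [12]. Let the $A_j$ be inverse-strongly monotone and Fréchet differentiable at $x^0$. Put $r_j=\|A_j(x)-A_j(x^0)\|$, and assume that $\|A_j'(x^0)(x-x^0)\|\le Cr_j$ near $x^0$, as the tangential cone condition implies. Suppose that

$$B_k(x^0)=\sum_{j<k}A_j'(x^0)^*z_{jk},\qquad z_{jk}\in X,\quad 2\le k\le N+1.$$

With varying constants $C$, we get $|\langle B_k(x^0),x-x^0\rangle|\le C\sum_{j<k}r_j$. By (2.5), $mr_k^2\le D_k^++C\sum_{j<k}r_j$ for $k\le N$, where $D_j=D_j(x,x^0)$. Near $x^0$ all $D_j^+\le1$, and induction gives

$$r_k\le C\sum_{j\le k}(D_j^+)^{2^{j-k-1}}.$$

So the system belongs to some $\mathcal M(L,r)$ with $\psi_j(t)=\sqrt t$. The rate is $O(\eta^{1/(2^Ns-1)})$, whether or not the system is consistent.

**Remark 2.2.** Theorem 2.4 concerns the worst case over a class that includes inconsistent systems. Smaller classes can have better rates. For consistent inverse-strongly monotone systems under the source and cone conditions of [12, Theorem 2.3], conditions (2.2) and (2.8) hold with $\psi_{1,N+1}(t)=\sqrt t$ and all other $\psi_{jk}=0$. Take $\rho=\eta^{1/(2s-1)}$ and $\alpha=\rho^s$ in (1.3). Then (2.4) holds for $\sigma=K\rho^s$ with $K\ge\max\{1,4L^2\}$, and the derivation of (2.10) gives the rate $\eta^{1/(2s-1)}$. The best exponent in [12, Remark 2.1] is the smaller number $\lambda_2/(s+\lambda_2(s-1))$.

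The weights in Corollary 2.1(ii) depend on the system. The last result shows that no other method removes this dependence. Its idea is Vinokurov's observation [13] that regularizable maps are of the first Baire class.

**Proposition 2.1.** *There are inverse-strongly monotone operators $A_1,A_2$ on $\mathbb R^3$ and a vector $f_2$ with the following properties. For every $f_1=(0,0,c)$, $c\in[0,1]$, the lexicographic solution $x^0(c)$ exists. However, no family of maps $R_\delta:\mathbb R\to\mathbb R^3$ satisfies*

$$\lim_{\delta\to0}\ \sup_{|c'-c|\le\delta}|R_\delta(c')-x^0(c)|=0\qquad\text{for all }c\in[0,1].$$

*Proof.* Choose distinct $c_i\in[0,1]$ such that both $(c_{2i})$ and $(c_{2i+1})$ are dense. The set

$$\Gamma=\big([-1,1]\times\{0\}\times[0,1]\big)\cup\{((-1)^i,1/i,c_i):\ i\ge1\}$$

is compact. Let $Q$ be the convex hull of $\{(z,z_3^2/2):z\in\Gamma\}$. Take $A_1=\nabla\varphi$ from Lemma 2.4 with $\kappa=|\cdot|^2/2$, and put $A_2x=(0,x_2,0)$ and $f_2=(0,2,0)$.

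The function $cz_3-z_3^2/2$ is maximal exactly at $z_3=c$. By Lemma 2.4,

$$C_1=(0,0,c)+\operatorname{conv}\{z\in\Gamma:\ z_3=c\}.$$

The set $C_2$ consists of the points of $C_1$ with the largest second coordinate. It is nonempty, and the first coordinate of $x^0(c_i)$ is $(-1)^i$.

Suppose that the maps $R_\delta$ exist, and put $I_0=[0,1]$. Given $I_{n-1}$, choose $c_i$ in its interior with $i\equiv n\pmod2$. Then choose $0<\delta_n\le1/n$ so that $I_n=[c_i-\delta_n,c_i+\delta_n]\subset I_{n-1}$ and $|R_{\delta_n}-x^0(c_i)|\le1/2$ on $I_n$. For $c\in\bigcap_nI_n$, the first coordinate of $R_{\delta_n}(c)$ is within $1/2$ of $(-1)^n$. This contradicts $R_{\delta_n}(c)\to x^0(c)$. □

## 3. Numerical example

Let $X=\ell^2$ with basis $e_1,e_2,\dots$, and take $s=2$ and $x_*=0$. With $V$ the right shift, consider

$$A_1x=x-Vx,\quad f_1=0,\qquad A_2x=x_1e_1,\quad f_2=e_1.$$

Since $\langle A_1x,x\rangle=\frac12\|A_1x\|^2$ and $A_2$ is an orthogonal projection, both operators are inverse-strongly monotone. Here $S_1=\{0\}$ and $S_2=\{x:x_1=1\}$. Thus $S=\emptyset$ and $x^0=0$.

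The first equation has no error bound: the unit vectors $n^{-1/2}(e_1+\dots+e_n)$ have residual $\sqrt{2/n}$. Nevertheless,

$$D_2^-(x,0)\le|x_1|\le\sqrt{2D_1(x,0)},$$

so the system has type $\psi_{12}(t)=\sqrt t$. Theorem 2.1 gives convergence of (1.3) for $\lambda_2>1/2$.

For exact data, (1.3) reads $(1+\alpha+\alpha^{\lambda_2})x_1=\alpha^{\lambda_2}$ and $(1+\alpha)x_{i+1}=x_i$. Summing a geometric series, we find

$$\|x_\alpha-x^0\|=\frac{\alpha^{\lambda_2}(1+\alpha)}{(1+\alpha+\alpha^{\lambda_2})\sqrt{\alpha(2+\alpha)}}\sim\frac{\alpha^{\lambda_2-1/2}}{\sqrt2}.$$

| $\alpha$ | $\lambda_2=1/4$ | $\lambda_2=1/2$ | $\lambda_2=3/4$ |
|---|---|---|---|
| $10^{-4}$ | 6.43 | 0.700 | $7.06\times10^{-2}$ |
| $10^{-8}$ | 70.0 | 0.707 | $7.07\times10^{-3}$ |
| $10^{-12}$ | 706 | 0.707 | $7.07\times10^{-4}$ |

*Table 3.1: the error, rounded from the exact formula.*

All three exponents are admissible for consistent systems. In this example the method converges exactly when $\lambda_2>1/2$, which is the threshold of Corollary 2.1(iii).

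## References

[1] Ya. I. Alber and I. P. Ryazantseva, *Nonlinear Ill-Posed Problems of Monotone Type*, Springer, 2006.

[2] H. Attouch, A. Cabot and M.-O. Czarnecki, *Asymptotic behavior of nonautonomous monotone and subgradient evolution equations*, arXiv:1601.00767.

[3] Ng. Buong, *Regularization for unconstrained vector optimization of convex functionals in Banach spaces*, Zh. Vychisl. Mat. Mat. Fiz., **46** (2006), 372–378.

[4] Ng. Buong, T. T. Huong and Ng. T. T. Thuy, *A quasi-residual principle in regularization for a common solution of a system of nonlinear monotone ill-posed equations*, Izv. Vyssh. Uchebn. Zaved. Mat., 2016, no. 3, 55–64.

[5] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim., **15** (2005), 555–572.

[6] D. Cortild, M. Marschner and M. Staudigl, *Regularization methods for solving hierarchical variational inequalities with complexity guarantees*, arXiv:2512.20772.

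[7] B. Hofmann, B. Kaltenbacher and E. Resmerita, *Lavrentiev's regularization method in Hilbert spaces revisited*, Inverse Probl. Imaging, **10** (2016), 741–764.

[8] O. V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., **35** (1990), 454–466.

[9] L. D. Popov, *On a one-stage method for solving lexicographic variational inequalities*, Russian Math. (Iz. VUZ), **42**, no. 12 (1998), 67–76.

[10] L. D. Popov, *Lexicographic variational inequalities and some applications*, Proc. Steklov Inst. Math., 2002, suppl. 1, S102–S115.

[11] A. Shafiei, V. Kungurtsev and J. Marecek, *Trilevel and multilevel optimization using monotone operator theory*, arXiv:2105.09407, corrected version.

[12] Ng. T. T. Thuy, *Regularization for a system of inverse-strongly monotone operator equations*, Nonlinear Funct. Anal. Appl., **17** (2012), 71–87.

[13] V. A. Vinokurov, *On the concept of regularizability of discontinuous mappings*, Zh. Vychisl. Mat. Mat. Fiz., **11** (1971), 1097–1112.
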